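\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\top}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fk}{\mathfrak{k}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf When does the safe optimal feedback identify\\ a continuous-time linear system?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning can solve the linear quadratic regulator (LQR) problem without identifying the plant, and many system matrices share one Q-function. This paper shows that a state constraint typically removes this ambiguity. We fix the input matrix, the cost, and any compact convex safe set with the origin in its interior. For almost every plant whose LQR law does not keep this set invariant, the constrained optimal feedback law alone determines the system matrix. No trajectories or values are needed. Near such a plant the reconstruction is Lipschitz, and a feedback with a given Lipschitz bound can be $\varepsilon$-optimal for two plants only if they are $O(\sqrt{\varepsilon})$ apart. For ellipsoids centered at the origin, we describe the plants that share a feedback law exactly. With a single input, every controllable and detectable plant whose LQR law violates the ellipsoid is identified. With $m$ inputs, at most $m(m-1)/2$ parameters remain hidden, and this bound is attained.
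\end{abstract}

\section{Introduction}
Model-free reinforcement learning is attractive because a good controller may be a simpler object than the plant. For the linear quadratic regulator (LQR) with $n$ states and $m$ inputs, this can be seen by counting. The system matrix $A$ has $n^2$ entries, the optimal gain has $nm$, and the continuous-time Q-function of \cite{vam} depends on $A$ through $n(n+1)/2$ numbers.

Bandyopadhyay and Bhasin \cite{bb} bring state constraints into this framework, with the aim of avoiding system identification. The Lagrange multiplier of their barrier constraint turns out to depend on $A$. They replace it by a constant, obtain a safeguarding controller of the kind introduced in \cite{cohen}, and accept a loss of optimality. One may ask whether this trade is forced. Could another barrier, multiplier or critic deliver the constrained optimum and still leave the plant unidentified? We answer this question by determining how much of $A$ the constrained optimal feedback law contains.

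Related questions have been studied for Markov decision processes, where distinct models can be equivalent for planning \cite{grimm}. A model can be extracted from a policy that performs well on many goals \cite{richens}. It can also be extracted from numerical Q-values \cite{adamczyk,letcher}, where the continuous-state results of \cite{letcher} use families of goals. Optimal actions are much less informative. In a finite process, one deterministic optimal policy carries finitely many bits \cite{harwood}, and even the optimal actions for all state--action rewards can leave a continuum of models \cite{batra}. For linear systems, the dynamics have been recovered from finite-horizon optimal trajectories \cite{yu} and from the matrices of the quadratic program solved in predictive control \cite{privacy}.

Our data consist of one static map from states to inputs, for one task. They include no values and no observed motion of the plant. We are not aware of an earlier identifiability theorem for the constrained regulator from such data.

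\subsection{Contributions}
We consider plants for which the unconstrained LQR law violates the constraint from some safe initial state. For every compact convex safe set with the origin in its interior, we show that the optimal feedback determines almost every such plant (Theorem~\ref{thm:generic}). We then prove a local stability estimate, which extends the conclusion to nearly optimal Lipschitz feedback laws (Theorem~\ref{thm:stable}). As a consequence, an actor with fewer than $n^2$ weights, on which it depends in a Lipschitz way, misses the optimum for almost all of these plants. Finally, for centered ellipsoids, which include the norm constraint simulated in \cite{bb}, we remove the genericity assumption and find the remaining ambiguity exactly (Theorem~\ref{thm:ball}).

\subsection{Mathematical notations used}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\Int$ for interior, $\ran$ for range, and $[X,Y]=XY-YX$. Transposition never includes complex conjugation. For a square matrix $D$, we set $\partial_D f(x)\triangleq\nabla f(x)^\Tr Dx$, so that
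\begin{equation}\label{eq:bracket}
\partial_D\partial_F-\partial_F\partial_D=\partial_{[F,D]}.
\end{equation}
``Null'' and ``almost every'' refer to Lebesgue measure.

\section{Problem Formulation and Preliminaries}
We study the system
\begin{equation}
\dot x=Ax+Bu,\qquad x\in\R^n,\ u\in\R^m,\ n\ge2,
\end{equation}
with the cost
\begin{equation}
J_A(x(0),u)\triangleq\frac12\int_0^\infty (x^\Tr Mx+u^\Tr Ru)\,dt
\end{equation}
and the constraint $x(t)\in\cS$ for all $t\ge0$. The matrices $B$, $M\succcurlyeq0$ and $R\succ0$ are fixed and known, and $B$ has full column rank. The known set $\cS$ is compact and convex, with $0\in\Int\cS$. A \emph{plant} is an element of the open set $\cA$ of matrices $A$ for which $(A,B)$ is controllable and $(\sqrt M,A)$ is detectable. We do not assume that the constraint can be met from every point of $\cS$.

Replacing $B$ by $BR^{-1/2}$, we take $R=I$, and we set $G\triangleq BB^\Tr$. Objects attached to other plants $A'$ or $A_i$ carry the same prime or subscript.

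\subsection{Unconstrained optimal control and the Q-function}
Let $P$ be the stabilizing solution of
\begin{equation}\label{eq:are}
A^\Tr P+PA-PGP+M=0,
\end{equation}
and let $K\triangleq B^\Tr P$ and $F\triangleq A-BK$. These matrices depend smoothly on $A$. The matrix $F$ is Hurwitz, and $(F,B)$ is controllable. By \eqref{eq:are}, the matrix of the Q-function in \cite{vam,bb} is
\begin{equation}
\overline Q=\begin{bmatrix}P+PGP&PB\\ B^\Tr P&I\end{bmatrix}.
\end{equation}
Hence $A$ and $A+D$ have the same Q-function whenever $D$ is small and
\begin{equation}\label{eq:hidden}
D^\Tr P+PD=0.
\end{equation}
The solutions of \eqref{eq:hidden} form a space of dimension at least $n(n-1)/2$.

\subsection{Constrained optimal control}
Put $v=u+Kx$, so that $\dot x=Fx+Bv$. Completing the square shows that the constrained optimal cost is $V_A(x)=\frac12x^\Tr Px+W(x)$, where
\begin{equation}
W(x)\triangleq\inf\{\tfrac12\norm{v}_{L^2}^2: x(0)=x,\ x(t)\in\cS\ \forall t\ge0\}.
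\end{equation}
The function $W$ is convex. Where it is finite, the feasible inputs form a nonempty closed convex subset of $L^2$, so there is a unique minimizer $v_x$. Let $\Omega\triangleq\Int\{W<\infty\}$, a convex subset of $\Int\cS$. The following facts are standard in convex optimal control, and we include a short proof.

\begin{lem}\label{lem:hjb}
The function $W$ is $C^1$ on $\Omega$, and there
\begin{equation}\label{eq:hjb}
\nabla W(x)^\Tr Fx=\tfrac12\norm{B^\Tr\nabla W(x)}^2 .
\end{equation}
Until the optimal trajectory $x(t)$ from $x\in\Omega$ leaves $\Omega$,
\begin{equation}\label{eq:costate}
\begin{aligned}
\nabla W(x(t))&=e^{-F^\Tr t}\nabla W(x),\\
v_x(t)&=-B^\Tr\nabla W(x(t)).
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Let $x([0,\tau])\subset\Omega$ and let $p$ be a subgradient of $W$ at $x$. For $w\in L^2$ supported in $[0,\tau]$, set $\xi=-\int_0^\tau e^{-Ft}Bw\,dt$. The trajectory from $x+\epsilon\xi$ under $v_x+\epsilon w$ joins $x(\cdot)$ at time $\tau$, and it is safe for small $|\epsilon|$. Thus
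\[
W(x)+\epsilon p^\Tr\xi\le W(x+\epsilon\xi)\le\tfrac12\norm{v_x+\epsilon w}_{L^2}^2 .
\]
Since $\epsilon$ has either sign, $v_x(t)=-B^\Tr e^{-F^\Tr t}p$ on $[0,\tau]$. By controllability $p$ is unique, so the convex function $W$ is $C^1$. The same argument at $x(t)$ gives \eqref{eq:costate}. Differentiating $W(x)=\frac12\int_0^t\norm{v_x}^2ds+W(x(t))$ at $t=0$ gives \eqref{eq:hjb}.
\end{proof}

The \emph{safe optimal feedback} is therefore
\begin{equation}
\pi_A(x)\triangleq-Kx-B^\Tr\nabla W(x),\qquad x\in\Omega .
\end{equation}
We say that $A$ and $A'$ \emph{share a feedback} if $\pi_A=\pi_{A'}$ on $\Omega\cap\Omega'$. By \eqref{eq:hjb}, $\dot W+\frac12\norm v^2=\frac12\norm{u-\pi_A(x)}^2$ in $\Omega$. Hence any safe input whose trajectory stays in $\Omega$ on $[0,\tau]$ satisfies
\begin{equation}\label{eq:excess}
J_A(x(0),u)-V_A(x(0))\ge\frac12\int_0^\tau\norm{u-\pi_A(x)}^2dt .
\end{equation}

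\subsection{The set where no intervention is needed}
Let $g_\cS(x)\triangleq\inf\{r>0:x\in r\cS\}$ and
\[
g(x)\triangleq\max_{t\ge0}g_\cS(e^{Ft}x).
\]
Then $\cO\triangleq\{g\le1\}=\{W=0\}$ is the maximal admissible set of the LQR loop \cite{gilbert}. It is a convex neighborhood of the origin.

\begin{defn}
A plant is \emph{active} if $\cO\ne\cS$, that is, if its LQR law does not render $\cS$ forward invariant.
\end{defn}

Active plants form an open set. For the others, $\pi_A$ is just the LQR law. For an active plant, the open cone $\mathcal C\triangleq\{g>g_\cS\}$ is nonempty, and we set
\[
\begin{aligned}
\Gamma&\triangleq\partial\cO\cap\Int\cS=\mathcal C\cap\{g=1\},\\
\Gamma_0&\triangleq\Gamma\cap(\Int\cO+\ran B).
\end{aligned}
\]
Let $\mathcal R$ be the cone of points of $\mathcal C$ at which $g$ is differentiable. It has full measure in $\mathcal C$, and $\nabla g$ is continuous on it \cite[Theorem 25.5]{rock}.

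\begin{lem}\label{lem:gamma}
For an active plant, $\Gamma\subset\Omega$, and $\Gamma_0$ is open and dense in $\Gamma$.
\end{lem}
\begin{proof}
The LQR trajectory from $x\in\Gamma$ is safe and stays in $\Int\cS$ for a short time. By controllability, all nearby states can be steered safely onto it. Hence $x\in\Omega$.

Openness of $\Gamma_0$ is clear. On $\mathcal C$ we have $g(e^{Ft}x)=g(x)$ for small $|t|$, locally uniformly in $x$. So if $x$ lies in the dense subset $\mathcal R\cap\Gamma$ of $\Gamma$, then $e^{Ft}x$ does too, with gradient $q(t)=e^{-F^\Tr t}\nabla g(x)\neq0$. By controllability and analyticity, $B^\Tr q(t)\ne0$ for small $t\ne0$. A short step from $e^{Ft}x$ along $-Gq(t)$ then decreases $g$, so $e^{Ft}x\in\Gamma_0$.
\end{proof}

\section{Identification from the Safe Optimal Feedback}
As in \cite{letcher}, we read the Bellman equation, here \eqref{eq:hjb}, as a linear equation for the dynamics. There are two obstacles. The feedback reveals only the derivatives of $W$ along $\ran B$, and the equation may have many solutions $F$. The next lemma removes the first obstacle near $\Gamma_0$.

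\begin{lem}\label{lem:reduce}
If an active plant $A$ shares a feedback with $A'=A+D\in\cA$, then $K'=K$ and $\partial_DW=0$ on a neighborhood of $\Gamma_0$.
\end{lem}
\begin{proof}
Both $W$ and $W'$ vanish near the origin. Thus $K=K'$, $F'=F+D$, and $B^\Tr\nabla W=B^\Tr\nabla W'$ on $\Omega\cap\Omega'$.

Suppose that $g(x)=1>g'(x)$. Then $x\in\Gamma\cap\Int\cO'$, so $B^\Tr\nabla W=0$ near $x$. By \eqref{eq:costate} and controllability, $\nabla W=0$ near $x$. Convexity gives $W=0$ near $x$, contradicting $x\in\partial\cO$. The same argument applies with the plants exchanged. By homogeneity $g=g'$, so $\cO=\cO'$ and $\Gamma\subset\Omega\cap\Omega'$.

The function $W-W'$ is constant on each convex slice $(x+\ran B)\cap\Omega\cap\Omega'$. It therefore vanishes on the open set $(\Int\cO+\ran B)\cap\Omega\cap\Omega'$. Subtracting the two equations \eqref{eq:hjb} on this set proves the claim.
\end{proof}

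\subsection{General convex safe sets}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. When they are distinct, choose $r_i,\ell_i\in\mathbb C^n$ with $Fr_i=\lambda_ir_i$, $\ell_i^\Tr F=\lambda_i\ell_i^\Tr$ and $\ell_i^\Tr r_j=\delta_{ij}$. Let $\mathcal L_i$ be the real span of the real and imaginary parts of $r_i$.

\begin{defn}
A plant is \emph{nonresonant} if the following hold.
\begin{itemize}
\item[(N1)] The differences $\lambda_j-\lambda_i$, over ordered pairs $i\ne j$, are pairwise distinct, and none equals $-\lambda_k-\lambda_l$ for any $k,l$.
\item[(N2)] $\ell_i^\Tr G\ell_i\ne0$ for all $i$.
\item[(N3)] The boundary $\partial\cS$ contains no nonempty relatively open subset of a translate of any $\mathcal L_i$.
\end{itemize}
\end{defn}

Condition (N1) implies that the eigenvalues are distinct. Condition (N2) follows from controllability if $m=1$ or if the eigenvalues are real. Condition (N3) holds if $\cS$ is strictly convex.

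\begin{lem}\label{lem:indep}
Let $A$ be active and nonresonant, and let $U\subset\Omega$ be an open set meeting $\Gamma$. If $\partial_DW=0$ on $U$, then $D=0$.
\end{lem}
\begin{proof}
We first find an optimal arc in $U$ that excites every mode. The cones
\[
\mathcal R_i\triangleq\{x\in\mathcal R: r_i^\Tr\nabla g(x)\ne0,\ \ell_i^\Tr x\ne0\}
\]
are relatively open in $\mathcal R$. Suppose that one is not dense. Then $r_i^\Tr\nabla g=0$ almost everywhere on a ball, whose center $x$ may be scaled to lie in $\Gamma$. Since $g$ is Lipschitz, $g(x+l)=1$ for all small $l\in\mathcal L_i$. Choose $t\ge0$ with $y=e^{Ft}x\in\partial\cS$. As $e^{Ft}\mathcal L_i=\mathcal L_i$, we get $g_\cS(y+l)\le1=g_\cS(y)$ for small $l\in\mathcal L_i$. Convexity forces equality, contrary to (N3).

There is thus a point $\bar x\in U\cap\Gamma$ in all the $\mathcal R_i$. Let $x=(1+\epsilon)\bar x$ and $p=\nabla W(x)$, with $\epsilon\downarrow0$. Then $p\ne0$, $p\to0$, and $p^\Tr(z-x)\le0$ for all $z\in\cO$. So $p/\norm p$ tends to the unique outer unit normal of $\cO$ at $\bar x$, which is parallel to $\nabla g(\bar x)$. Let $\Sigma$ solve $F\Sigma+\Sigma F^\Tr=-G$, and put $\xi=x+\Sigma p$. For small $\epsilon$, all the numbers $p_i\triangleq r_i^\Tr p$ and $\xi_i\triangleq\ell_i^\Tr\xi$ are nonzero.

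By \eqref{eq:costate}, the optimal arc from $x$ satisfies
\[
x(t)=e^{Ft}\xi-\Sigma e^{-F^\Tr t}p,\qquad \nabla W(x(t))=e^{-F^\Tr t}p
\]
for small $t\ge0$. The equation $\partial_DW(x(t))=0$ now reads
\begin{multline*}
\sum_{i,j}p_i\xi_j\,(\ell_i^\Tr Dr_j)\,e^{(\lambda_j-\lambda_i)t}\\
=\sum_{k,l}p_kp_l\,(\ell_k^\Tr D\Sigma\ell_l)\,e^{-(\lambda_k+\lambda_l)t}.
\end{multline*}
By (N1), each exponent $\lambda_j-\lambda_i$ with $i\ne j$ occurs once. Hence $\ell_i^\Tr Dr_j=0$ for $i\ne j$, so $\ell_k^\Tr D=d_k\ell_k^\Tr$ for some scalars $d_k$. The nonzero exponent $-2\lambda_k$ also occurs once, because $\lambda_k-\lambda_i=\lambda_j-\lambda_k$ forces $i=j=k$. Thus $d_k\ell_k^\Tr\Sigma\ell_k=0$. Since $2\lambda_k\ell_k^\Tr\Sigma\ell_k=-\ell_k^\Tr G\ell_k\ne0$, we obtain $D=0$.
\end{proof}

\begin{thm}\label{thm:generic}
Almost every plant is nonresonant. An active nonresonant plant shares its feedback with no other plant in $\cA$.
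\end{thm}
\begin{proof}
The second statement follows from Lemmas \ref{lem:gamma}--\ref{lem:indep}. For the first, we show that (N1)--(N3) hold for almost every matrix $F$, and then pass from $F$ to $A$.

The product of the linear forms in the $\lambda_i$ that (N1) requires to be nonzero is symmetric in the $\lambda_i$. It is therefore a nonzero polynomial in $F$.

For (N2), let $C_i$ be the adjugate of $\lambda_iI-F$. For a simple eigenvalue it is a nonzero multiple of $r_i\ell_i^\Tr$. The polynomial $\prod_i\tr(C_iGC_i^\Tr)$ in $F$ thus vanishes when (N2) fails. It is nonzero at a symmetric $F$ with simple spectrum and no eigenvector in $\ker G$.

For (N3), we use the theorem of Ewald, Larman and Rogers \cite{elr}: the directions of the line segments in the boundary of a convex body have surface measure zero in the unit sphere. Consequently, for each $F$ with simple spectrum, $TFT^\Tr$ satisfies (N3) for Haar-almost every orthogonal $T$. Orthogonal conjugation preserves Lebesgue measure, so Fubini's theorem gives (N3) for almost every $F$.

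Finally, suppose that a variation $\delta A$ gives $\delta F=0$. Then $\delta A=G\,\delta P$, and differentiating \eqref{eq:are} yields $A^\Tr\delta P+\delta P A=0$. Hence $\delta A=0$ unless two eigenvalues of $A$, possibly the same one, sum to zero. Off this closed null set, $A\mapsto F$ is a local diffeomorphism. Preimages of null sets are therefore null.
\end{proof}

\subsection{Stability and near-optimality}
For a locally Lipschitz feedback $\pi$ on an open set, let $J_A(x,\pi)$ be the closed-loop cost. We set it to $+\infty$ if the solution leaves $\cS$ or does not exist for all $t\ge0$.

\begin{thm}\label{thm:stable}
Let $A$ be active and nonresonant. There are a neighborhood $\cA_0$ of $A$ and compact sets $\cX\subset\Int\cX_1$, with $\cX_1\subset\Omega'$ for all $A'\in\cA_0$, such that the following hold.
\begin{itemize}
\item[(a)] There is a constant $c$ such that, for all $A_1,A_2\in\cA_0$,
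\[
\norm{A_1-A_2}\le c\,\norm{\pi_{A_1}-\pi_{A_2}}_{L^1(\cX)} .
\]
\item[(b)] For each $L>0$ there is $c_L>0$ such that, for all $A_1,A_2\in\cA_0$ and every feedback $\pi$ as above that is $L$-Lipschitz and bounded by $L$ on $\cX_1$,
\[
\sum_{i=1}^2\int_{\cX_1}\!\!\big(J_{A_i}(x,\pi)-V_{A_i}(x)\big)dx\ge c_L\norm{A_1-A_2}^2 .
\]
\end{itemize}
\end{thm}
\begin{proof}
We begin with continuity in the plant. Let $A_k\to A$. Since $F$ is Hurwitz, $g_k\to g$ locally uniformly, and the trajectory maps $(x,v)\mapsto x(\cdot)$ from $\R^n\times L^2$ to $L^\infty$ converge in operator norm. Fix $x\in\Omega$ and $\theta<1$ with $x/\theta\in\Omega$. The input $\theta v_{x/\theta}$ keeps the $F$-trajectory from $x$ in $\theta\cS$, so it is safe for $F_k$ when $k$ is large. Thus $W_k(x)\le\theta^2W(x/\theta)$. The optimal inputs for $F_k$ are then bounded in $L^2$, and scaling them by $\theta$ gives $W(\theta x)\le\theta^2W_k(x)$ for large $k$. Letting $\theta\uparrow1$, we get $W_k\to W$ on $\Omega$. By convexity, each compact subset of $\Omega$ eventually lies in $\Omega_k$, and $\nabla W_k\to\nabla W$ uniformly on it \cite[Theorem 25.7]{rock}.

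By Lemma~\ref{lem:gamma}, there are a closed ball $U\subset\Omega$ centered on $\Gamma$ and a vector $w$ with $U-Bw\subset\Int\cO$. Let $U_0\subset\Int\cO$ be a closed ball about the origin. Let $\cX$ be the convex hull of $U$, $U-Bw$ and $U_0$, and let $\cX_1\subset\Omega$ be a compact neighborhood of $\cX$. Take $\cA_0$ bounded and so small that, for $A'\in\cA_0$, we have $\cX_1\subset\Omega'$, $W'=0$ on $U_0\cup(U-Bw)$, and $\nabla W'$ is uniformly bounded on $\cX$.

(a) Put $\delta=\norm{\pi_{A_1}-\pi_{A_2}}_{L^1(\cX)}$. Restricting to $U_0$ gives $\norm{K_1-K_2}=O(\delta)$. Hence $B^\Tr\nabla(W_1-W_2)$ is $O(\delta)$ in $L^1(\cX)$. For $x\in U$,
\begin{equation}\label{eq:decode}
W_i(x)=\int_0^1w^\Tr B^\Tr\nabla W_i(x-sBw)\,ds ,
\end{equation}
so $\norm{W_1-W_2}_{L^1(U)}=O(\delta)$. By \eqref{eq:hjb},
\begin{multline*}
\partial_{F_1-F_2}W_1=\tfrac12\norm{B^\Tr\nabla W_1}^2-\tfrac12\norm{B^\Tr\nabla W_2}^2\\
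-\partial_{F_2}(W_1-W_2).
\end{multline*}
Multiply by a fixed $\varphi\in C_c^1(\Int U)$ and integrate the last term by parts. This gives $\int\varphi\,\partial_{F_1-F_2}W_1\,dx=O(\delta)$.

By Lemma~\ref{lem:indep}, there are $n^2$ test functions $\varphi_j$ for which the linear map $D\mapsto(\int\varphi_j\,\partial_DW\,dx)_j$ is invertible. After shrinking $\cA_0$, it has a uniformly bounded inverse when $W$ is replaced by $W_1$. Hence $F_1-F_2=O(\delta)$, and so $A_1-A_2=O(\delta)$.

(b) Let $\phi_t$ be the flow of $A_ix+B\pi(x)$. There is $\tau>0$, depending on $L$ but not on $A_i$ or $\pi$, such that trajectories through $\cX$ stay in $\Int\cX_1$ for $|t|\le\tau$. Put $\psi=\mathbf 1_{\cX}\norm{\pi-\pi_{A_i}}^2$. By \eqref{eq:excess}, the $i$th integral in (b) is at least
\[
\frac12\int_0^\tau\int_{\phi_{-t}(\cX)}\psi(\phi_t(x))\,dx\,dt .
\]
The Jacobian of $\phi_t$ is at most $e^{n(\norm{A_i}+\norm BL)\tau}$ there. Changing variables bounds this expression below by a positive constant times $\norm{\pi-\pi_{A_i}}^2_{L^2(\cX)}$. The claim follows from (a) and the triangle and Cauchy--Schwarz inequalities.
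\end{proof}

\begin{cor}\label{cor:actor}
Let $\hat\pi_\theta$, $\theta\in\R^d$, be an actor such that $\theta\mapsto\hat\pi_\theta$ is locally Lipschitz into $L^1$ of each compact subset of $\Int\cS$. If $d<n^2$, then for almost every active plant no $\hat\pi_\theta$ equals $\pi_A$ on $\Omega$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:stable}(a), the plants in $\cA_0$ whose feedback is represented form a locally Lipschitz image of a subset of $\R^d$. This is a null set. Countably many sets $\cA_0$ cover the active nonresonant plants, and Theorem~\ref{thm:generic} completes the proof.
\end{proof}

\begin{rem}
Once $U$ and $w$ are chosen, the reconstruction is linear at each stage. One reads $K$ from the feedback near the origin, obtains $W$ on $U$ from \eqref{eq:decode}, solves \eqref{eq:hjb} for $F$, and returns $A=F+BK$.
\end{rem}

\subsection{Ellipsoidal safe sets}
We now let $\cS=\{x:x^\Tr Hx\le1\}$ with $H\succ0$, and we treat all active plants, including the resonant ones. We use coordinates in which $H=I$. Define the linear space
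\[
\fk\triangleq\{D: D_t^\Tr=-D_t,\ [G,D_t]=0\ \ \forall t\in\R\},
\]
where $D_t\triangleq e^{Ft}De^{-Ft}$. Equivalently, the matrices $D$, $[F,D]$, $[F,[F,D]],\dots$ are all skew-symmetric and commute with $G$. By the Cayley--Hamilton theorem, it suffices to check the first $n^2$ of them.

\begin{thm}\label{thm:ball}
Let $\cS$ be the unit ball and let $A$ be active.
\begin{itemize}
\item[(a)] A plant $A'$ shares a feedback with $A$ if and only if $K'=K$ and $A'-A\in\fk$.
\item[(b)] $\dim\fk\le m(m-1)/2$.
\item[(c)] If the nonzero eigenvalues of $G$ are simple, in particular if $m=1$, then $A$ shares its feedback with no other plant.
\end{itemize}
\end{thm}
\begin{proof}
Steps 1--5 prove necessity in (a), so in those steps $A'=A+D$ shares a feedback with $A$. Lemma~\ref{lem:reduce} already gives $K'=K$. Put $N=F+F^\Tr$. Then $\tr N<0$, and $N$ has a positive eigenvalue because $A$ is active.

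\emph{Step 1: coordinates near a point of tangency.}
Consider the hypersurface $\mathcal Z=\{y:y^\Tr Ny=0,\ Ny\ne0\}$. The map $(t,y)\mapsto e^{-Ft}y$ on $\R\times\mathcal Z$ is singular exactly where $y^\Tr NFy=0$. Its critical values are null by Sard's theorem. The set $\bigcup_te^{-Ft}\ker N$ is also null, since $\dim\ker N\le n-2$. Choose $x\in\mathcal C$ outside these two cones, scaled so that $g(x)=1$. Let $y_0$ be the last point at which $e^{Ft}x$ touches the unit sphere. Then
\[
y_0\in\mathcal Z,\quad y_0^\Tr NFy_0<0,\quad \norm{e^{Fs}y_0}<1\ \ (s>0).
\]
Let $\cT$ be a small connected neighborhood of $y_0$ in $\mathcal Z$. The formula $x=e^{-Ft}y$, with $y\in\cT$ and $|t|$ small, gives analytic coordinates on a connected neighborhood $\mathcal U$ of $y_0$. On $\mathcal U$, define
\[
\rho(x)\triangleq\norm y^2,\qquad
\gamma(x)\triangleq\int_0^t\norm{B^\Tr e^{F^\Tr s}y}^2ds .
\]
Both functions are analytic and homogeneous of degree two. Taylor's formula gives
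\begin{equation}\label{eq:fold}
\rho(x)=\norm x^2+t^2\kappa(x)
\end{equation}
with $\kappa$ analytic and positive. By controllability, $\gamma$ has the sign of $t$. Thus
\begin{equation}\label{eq:T}
\cT=\{\gamma=0\}=\{\rho=\norm x^2\}.
\end{equation}
The function $\rho$ is constant along the flow of $F$, and $\nabla\rho=2y$ on $\cT$. So $\nabla\rho(x)=2e^{F^\Tr t}y$, and
\begin{equation}\label{eq:transport}
\partial_F\rho=0,\qquad \partial_F\gamma=-\tfrac14\nabla\rho^\Tr G\nabla\rho .
\end{equation}
For $x$ near $y_0$, the function $s\mapsto\norm{e^{Fs}x}^2$ is strictly concave on a fixed interval about zero, and it stays uniformly below $1$ afterwards. We may therefore assume that, when $t>0$, its only maximizer on $[0,\infty)$ is $s=t$. In particular, $g^2=\rho$ where $t>0$.

\emph{Step 2: $D$ preserves $\rho$ and $\gamma$.}
For $x\in\Gamma\cap\mathcal U$ with $t>0$, we claim that
\begin{equation}\label{eq:limit}
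\lim_{\epsilon\downarrow0}\epsilon^{-2}W((1+\epsilon)x)=\frac1{2\gamma(x)} .
\end{equation}
A safe trajectory from $(1+\epsilon)x$ has $y^\Tr x(t)\le1$, that is,
\[
\epsilon+\int_0^ty^\Tr e^{F(t-s)}Bv(s)\,ds\le0 .
\]
The Cauchy--Schwarz inequality gives $\norm v_{L^2}^2\ge\epsilon^2/\gamma(x)$.

Conversely, fix $\eta>0$. Apply
\[
v(s)=-\epsilon(1+\eta)B^\Tr e^{F^\Tr(t-s)}y/\gamma(x)
\]
on $[0,t]$, and $v=0$ afterwards. The state is $e^{Fs}x+\epsilon\zeta(s)$, where $\zeta$ is bounded, continuous and independent of $\epsilon$, and $y^\Tr\zeta(t)=-\eta$. On a fixed neighborhood of $s=t$, its squared norm is at most $1-\epsilon\eta+O(\epsilon^2)$. Elsewhere $\norm{e^{Fs}x}$ is uniformly below $1$. The input is thus safe for small $\epsilon$, and it costs $\epsilon^2(1+\eta)^2/(2\gamma(x))$. This proves \eqref{eq:limit}.

By Lemma~\ref{lem:gamma}, some such $x$ lies in $\Gamma_0$. By Lemma~\ref{lem:reduce}, the maps $e^{sD}$ preserve $W$ near that point for small $|s|$. They then locally preserve $\Gamma$ and, being linear, the limit \eqref{eq:limit}. Homogeneity and analytic continuation yield
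\begin{equation}\label{eq:inv}
\partial_D\rho=\partial_D\gamma=0\quad\text{on }\mathcal U .
\end{equation}
We show that every matrix satisfying \eqref{eq:inv} lies in $\fk$.

\emph{Step 3: tangency.}
By \eqref{eq:T} and \eqref{eq:inv}, the field $Dx$ is tangent to $\cT$, so $\partial_Dt=O(t)$. Applying $\partial_D$ to \eqref{eq:fold} gives $x^\Tr(D+D^\Tr)x=O(t^2)$. The gradient of this form therefore vanishes on $\cT$:
\begin{equation}\label{eq:sym}
(D+D^\Tr)y=0\qquad(y\in\cT).
\end{equation}
Let $\mathfrak m$ be the space of skew-symmetric $E$ with $\partial_E\rho=0$ on $\mathcal U$. By \eqref{eq:T}, the field $Ex$ is tangent to $\cT$ for each $E\in\mathfrak m$. Also $[F,E]+[F,E]^\Tr=[N,E]$. So \eqref{eq:bracket} and \eqref{eq:transport} give
\begin{equation}\label{eq:closed}
E\in\mathfrak m,\ [N,E]=0\ \Longrightarrow\ [F,E]\in\mathfrak m .
\end{equation}

\emph{Step 4: the case $\operatorname{rank}N\ge3$.}
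The form $x^\Tr Nx$ is irreducible, and $\cT$ is an $(n-1)$-dimensional piece of its zero set. Every quadratic form vanishing on $\cT$ is therefore a multiple of it. Since $N$ is indefinite and $\tr N\neq0$, such a form is zero if it is semidefinite or traceless.

By \eqref{eq:sym}, this applies to $\norm{(D+D^\Tr)x}^2$, so $D\in\mathfrak m$. By tangency, it applies to the traceless form $\partial_D(x^\Tr Nx)=x^\Tr[N,D]x$. Hence $[N,D]=0$, and $E=[F,D]$ lies in $\mathfrak m$.

By \eqref{eq:bracket}, $\partial_E\gamma=\partial_D\partial_F\gamma$. On $\cT$, the left side vanishes by tangency. The right side equals $-x^\Tr[G,D]x$ there, because $\partial_F\gamma=-x^\Tr Gx$ on $\cT$. This form is again traceless, so $[G,D]=0$.

The rotations $e^{sD}$ now preserve $\nabla\rho^\Tr G\nabla\rho$, so \eqref{eq:transport} gives $\partial_E\gamma=0$ on all of $\mathcal U$. Thus $[F,D]$ also satisfies \eqref{eq:inv}. By induction, $D\in\fk$.

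\emph{Step 5: the case $\operatorname{rank}N=2$.}
We show that $D=0$. Write $x^\Tr Nx=2(a^\Tr x)(h^\Tr x)$, where $\norm a=1$ and $\cT$ is open in $a^\perp$. Put $f=F^\Tr a$. Then $(h^\Tr y_0)(f^\Tr y_0)=y_0^\Tr NFy_0<0$. Decompose $x=z+\alpha a$ with $z\in a^\perp$. Along the flow of $F$ we have $\dot\alpha=f^\Tr x$. Integrating $x^\Tr Nx$ until $\alpha=0$ gives
\begin{equation}\label{eq:expand}
\rho=\norm z^2+\alpha^2\chi(z)+O(\alpha^3),
\end{equation}
where $\chi(z)\triangleq1-h^\Tr z/f^\Tr z>1$.

By \eqref{eq:sym}, $D=D^\circ+\beta aa^\Tr$ with $D^\circ$ skew-symmetric. Since $D$ preserves $a^\perp$, we have $D^\circ a=0$. Invariance of the $\alpha^2$ term of \eqref{eq:expand} gives, for small $|s|$,
\[
e^{2\beta s}(f-h)^\Tr e^{sD^\circ}z=\chi(z)\,f^\Tr e^{sD^\circ}z .
\]
The right side is a nonzero exponential sum with imaginary exponents. Hence $\beta=0$ and $D\in\mathfrak m$.

Next, let $E\in\mathfrak m$ be arbitrary. Tangency gives $Ea=0$, and we claim that $Eh=0$. Let $\bar h$ and $\bar f$ be the projections of $h$ and $f$ onto $a^\perp$. Both are nonzero. Invariance of $\chi$ gives
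\[
(\bar h^\Tr Ez)(\bar f^\Tr z)=(\bar f^\Tr Ez)(\bar h^\Tr z).
\]
If $\bar h$ and $\bar f$ are independent, then $\bar h^\Tr z$ divides $\bar h^\Tr Ez$. So $\bar h$ is a real eigenvector of the skew-symmetric matrix $E$, and $Eh=0$.

Otherwise $h=\mu f+\sigma a$ for some scalars $\mu,\sigma$. The nonzero form $q=\norm x^2-\mu\alpha^2$ satisfies $\partial_Fq=2\sigma\alpha^2$. Here $\sigma\ne0$, because a Hurwitz flow conserves no nonzero quadratic form. Integrating until $\alpha=0$ gives
\[
\rho=q(x)-\frac{2\sigma\alpha^3}{3f^\Tr z}+O(\alpha^4).
\]
Since $e^{sE}$ preserves $\rho$, $q$ and $\alpha$, it preserves $f^\Tr z$. Thus $E\bar f=0$, and again $Eh=0$.

We conclude that $EN=NE=0$ for all $E\in\mathfrak m$. By \eqref{eq:closed}, every $D_t$ lies in $\mathfrak m$, so $De^{-Ft}N=0$ for all $t$. If $w$ is orthogonal to the ranges of all the $e^{-Ft}N$, then $Ne^{F^\Tr t}w=0$ for all $t$. The norm of $e^{F^\Tr t}w$ is then constant, so $w=0$. These ranges thus span $\R^n$, and $D=0$.

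\emph{Step 6: sufficiency in (a).}
Let $K'=K$ and $D=A'-A\in\fk$. The matrix $\Phi(t)=e^{F't}e^{-Ft}$ solves $\dot\Phi=\Phi D_t$ with $\Phi(0)=I$. It is therefore orthogonal and commutes with $G$. Since $B$ has full column rank, $\Phi B=B\Theta$ with $\Theta(t)$ orthogonal. If $\dot x=Fx+Bv$, then $x'=\Phi x$ solves $\dot x'=F'x'+B\Theta v$. This bijection of trajectories preserves the initial state, $\norm{x(t)}$ and $\norm{v(t)}$. Hence $W'=W$ and $\pi_{A'}=\pi_A$.

\emph{Step 7: parts (b) and (c).}
For $D\in\fk$, each $D_t$ restricts to a skew-symmetric map of $\ran G=\ran B$. Suppose that the restriction of $D$ is zero. The eigenvalues of the restriction of $D_t$ vary continuously in the finite spectrum of $D$, so they remain zero. Skew-symmetry gives $D_tB=0$. Thus $De^{-Ft}B=0$ for all $t$, and $D=0$ by controllability. Restriction to $\ran B$ is therefore injective on $\fk$, which proves (b). Under the hypothesis of (c), the restriction preserves each eigenline of $G$ in $\ran B$, so it is zero.
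\end{proof}

\begin{rem}
In the original coordinates, the hypothesis of (c) is that the nonzero eigenvalues of $HBR^{-1}B^\Tr$ are simple. It involves only known data. The proofs of Theorems \ref{thm:generic} and \ref{thm:ball} also allow the competing plant $A'$ to use a different state weight $M'$.
\end{rem}

\begin{rem}
These results concern the information in a static feedback law. A learning algorithm need not compute an estimate of $A$. Under the stated hypotheses, however, $A$ can be read from its output once that output is the safe optimal feedback. We make no claim about controllers that keep adapting during operation.
\end{rem}

\section{Illustrative Examples}
We first revisit the system simulated in \cite{bb}, with $A=[0,1;1.6,2.8]$, $B=[0;1]$, $M=I_2$, $R=0.1$ and the constraint $\norm x\le1.5$. The Riccati equation can be solved by radicals, and it gives
\[
P\approx\begin{bmatrix}1.432&0.514\\0.514&0.810\end{bmatrix},\quad
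F\approx\begin{bmatrix}0&1\\-3.544&-5.304\end{bmatrix}.
\]
Since $\det(F+F^\Tr)<0$, the plant is active. By Theorem~\ref{thm:ball}(c), no other plant shares its safe optimal feedback.

In contrast, $D=[P_{12},P_{22};-P_{11},-P_{12}]$ solves \eqref{eq:hidden}. All plants $A+sD$ with small $|s|$ thus have the same Q-function. A design that builds a static feedback from $\overline Q$ and the known data returns one law for all of them. The controller of \cite{bb} at its ideal weights is such a design, for any fixed smooth barrier and safety gain. So is any variant whose multiplier is a locally Lipschitz function of the state and $\overline Q$.

The eigenvalues of $F$ are approximately $-0.784$ and $-4.519$. Their differences are $\pm3.735$, while the numbers $-\lambda_k-\lambda_l$ are $1.568$, $5.304$ and $9.039$. The plant is therefore nonresonant. By Theorem~\ref{thm:stable}(b), any such locally Lipschitz law has an integrated excess cost of at least $cs^2$ on one of the plants $A$ and $A+sD$, for small $|s|$. The constant $c>0$ depends on the law only through the bound $L$.

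To see that Theorem~\ref{thm:ball}(b) is sharp, take $m$ copies of this system. The data are $A\otimes I_m$, $B\otimes I_m$, $M=I_{2m}$ and $R=0.1I_m$, with a centered ball in $\R^{2m}$ as the safe set. This plant is active. For any small skew-symmetric $Z\in\R^{m\times m}$, the matrix $I_2\otimes Z$ solves \eqref{eq:hidden} and commutes with both $F\otimes I_m$ and $G\otimes I_m$. It leaves the gain unchanged and lies in $\fk$. We obtain a family of dimension $m(m-1)/2$ with a single safe optimal feedback. In particular, Theorem~\ref{thm:generic} cannot be extended to all active plants.

\section{Conclusions}
We have shown that, under a compact convex state constraint, the optimal feedback of almost every active linear plant determines its system matrix. The reconstruction is locally Lipschitz, so nearly optimal Lipschitz laws also locate the plant among its neighbors. For centered ellipsoids, the only possible ambiguity is an explicit space of rotations, which is trivial for a single input. In these settings, the loss of optimality accepted in \cite{bb} cannot be removed by a static law that leaves the plant unidentified. Two questions remain open: the classification of resonant plants for general convex sets, and the dependence of the constants in Theorem~\ref{thm:stable} on the dimension.

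\begin{thebibliography}{99}
\bibitem{vam} K.~G. Vamvoudakis, ``Q-learning for continuous-time linear systems: A model-free infinite horizon optimal control approach,'' \emph{Systems \& Control Letters}, vol.~100, pp.~14--20, 2017.
\bibitem{bb} S.~Bandyopadhyay and S.~Bhasin, ``Safe Q-learning for continuous-time linear systems,'' arXiv:2304.13573, 2023.
\bibitem{cohen} M.~H. Cohen and C.~Belta, ``Safe exploration in model-based reinforcement learning using control barrier functions,'' \emph{Automatica}, vol.~147, 110684, 2023.
\bibitem{grimm} C.~Grimm, A.~Barreto, S.~Singh, and D.~Silver, ``The value equivalence principle for model-based reinforcement learning,'' arXiv:2011.03506, 2020.
\bibitem{richens} J.~Richens, D.~Abel, A.~Bellot, and T.~Everitt, ``General agents contain world models,'' arXiv:2506.01622, 2025.
\bibitem{adamczyk} J.~Adamczyk, ``Inferring transition dynamics from value functions,'' arXiv:2501.09081, 2025.
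\bibitem{letcher} A.~Letcher, M.~Fellows, A.~D. Goldie, J.~Richens, J.~N. Foerster, and O.~Richardson, ``Inverting the Bellman equation: From $Q$-values to world models,'' arXiv:2606.21173, 2026.
\bibitem{harwood} A.~Harwood, J.~Faustino, and A.~Altair, ``Calculating mutual information between a reward maximizer and its environment,'' arXiv:2602.12963, 2026.
\bibitem{batra} N.~Batra, ``From optimal actions to world models: Identifiability of transition kernels in discounted MDPs,'' arXiv:2608.07301, 2026.
\bibitem{yu} M.~Yu and Y.-H. Ni, ``Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics,'' arXiv:2608.11932, 2026.
\bibitem{privacy} T.~Hosseinalizadeh, N.~Schl\"uter, M.~Schulze Darup, and N.~Monshizadeh, ``Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge,'' arXiv:2401.05835, 2024.
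\bibitem{gilbert} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Automatic Control}, vol.~36, no.~9, pp.~1008--1020, 1991.
\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{elr} G.~Ewald, D.~G. Larman, and C.~A. Rogers, ``The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space,'' \emph{Mathematika}, vol.~17, pp.~1--20, 1970.
\end{thebibliography}

\end{document}
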